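# The Accuracy of Differentially Private Distributed Optimization in an Unknown Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Mitra and Vaidya asked how accurately agents can minimize a sum of private, strongly convex costs with bounded gradients when an eavesdropper reads every message. They stated an $O(1/\epsilon^2)$ bound on the limiting mean squared error that does not involve the network. We study the best such guarantee for algorithms that do not know the network. We consider two models: agents see only weighted averages of noisy broadcasts, or they exchange arbitrary messages over links that may be absent for an unknown time. In dimension $n\ge2$ and for $\epsilon\ge2$, the best error valid for all networks lies between $\Omega(\epsilon^{-2-1/(n-1)})$ and $O(n^4\epsilon^{-2}\log^6\epsilon)$. So two is the best exponent that holds in all dimensions, although the original algorithm does not attain it. With Lipschitz gradients, the optimum is $\epsilon^{-3}$ up to logarithms in every fixed dimension. Finally, let $\epsilon\le1$ and $2\le n\le N\epsilon^2\le2^n$. If the number of agents is only known to lie in $[N,(1+\rho)N]$, where $\rho\le1$, the optimal error is $\Theta(\beta+(\rho\beta)^{2/3})$ with $\beta=n/(N\epsilon^2)$.

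## 1 Introduction

In the private distributed optimization problem (PDOP) of Huang, Mitra and Vaidya [7], $N$ agents must agree on the minimizer of $f_1+\dots+f_N$, and their messages must be $\epsilon$-differentially private with respect to each $f_i$. For instance, they may be choosing a meeting point without disclosing their travel costs. The accuracy bound of [7], summarized there as $O(1/\epsilon^2)$, has an unusual feature: neither the bound nor the algorithm's parameters depend on the number of agents or on the graph. That paper ends by asking for a lower bound. We answer this question for guarantees of the same network-independent kind.

If $N$ is known, PDOP is an optimization problem under local privacy. For $\epsilon\le1$, the optimal error in dimension $n$ is then of order $\min\{1,n/(N\epsilon^2)\}$ [1, 2, 3]. For large $\epsilon$, it falls faster than any power of $\epsilon$ (Section 5.5). The impossibility results in [13, 14] exclude exact convergence, or particular message-perturbing dynamics. Ignorance of the network is known to cost time in other distributed problems [16]. We show that under privacy it costs accuracy, even with unlimited time.

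Our costs are $1$-strongly convex on the unit ball, with gradients of norm at most $4$. All results hold in both of the following models.

- With *weak links*, the graph is connected in every round, and agents see only weighted averages of noisy broadcasts, as in the algorithm of [7].
- With *intermittent links*, messages are arbitrary, and the graph is connected over periods of unknown length, as in [12].

We prove three results.

1. For $n\ge2$ and $\epsilon\ge2$, the best error valid for all networks lies between $c\,\epsilon^{-2-1/(n-1)}$ and $Cn^4\epsilon^{-2}\log^6\epsilon$ (Theorems 5 and 15).
2. If the gradients are also $4$-Lipschitz, then for $n\ge1$ and $\epsilon\ge2$ it lies between $c\,\epsilon^{-3}$ and $C_n\epsilon^{-3}\log^{15}\epsilon$ (Theorems 6 and 15).
3. Let $\epsilon\le1$, $\rho\in[0,1]$, $2\le n\le N\epsilon^2\le2^n$ and $\beta=n/(N\epsilon^2)$. The best error valid for all sizes in $[N,(1+\rho)N]$ is $\Theta(\beta+(\rho\beta)^{2/3})$ (Theorems 7 and 14). The case $\rho=0$ is the known rate.

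The upper bounds need a new algorithm, because the accuracy theorem of [7] does not hold as stated (Example 1).

The lower bounds have a common source. A group of agents cannot tell whether it is the whole network, so it must eventually solve its own problem. Further agents can then appear and move the minimizer, which forces the old agents to disclose their gradients at a new place. Steering a mechanism through a list of questions by means of later inputs is an idea of Jain, Raskhodnikova, Sivakumar and Smith [8], who used it for continual release with a trusted curator. Here only one limiting answer is required, and the network forces the intermediate ones.

Our algorithm recomputes the minimizer whenever a group has grown enough, as Kasiviswanathan, Nissim and Jin [10] do for a growing database. Its subroutines are private stochastic gradient descent [1, 2], the quantized cutting-plane method of Tsitsiklis and Luo [15], and a gradient estimator that combines the tree idea of [4] with multilevel sampling [5].

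## 2 Preliminaries

Norms are Euclidean, logarithms are natural, and $[N]=\{1,\dots,N\}$. We write $\mathcal X$ for the closed unit ball of $\mathbb R^n$, $\mathrm{Proj}$ for the projection onto it, and $e_1$ for the first coordinate vector. The letters $c,C$ denote positive absolute constants, and $C_n$ may depend on $n$.

If $F$ is differentiable and $1$-strongly convex on $\mathcal X$, with minimizer $x_F$, then $\langle\nabla F(x),x-x_F\rangle\ge\|x-x_F\|^2$ on $\mathcal X$. Hence two such functions satisfy $\|x_F-x_{F'}\|\le\sup_{\mathcal X}\|\nabla F-\nabla F'\|$.

We use two published results.

- A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [6].
- For $0<\alpha\le1$, there is a randomized map $Q_\alpha$ on $\{g:\|g\|\le4\}$ with $\mathbb EQ_\alpha(g)=g$ and $\mathbb E\|Q_\alpha(g)\|^2\le Cn/\alpha^2$, whose output laws on any two inputs differ by a factor of at most $e^\alpha$ [2]. By unbiased random rounding, we may take its values in $\mathbb Z^n$.

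The following form of Fano's inequality is proved in the appendix.

**Proposition 1.** *Let $\theta$ be uniform on $\{\pm1\}^D$, and suppose that $I(\theta;V)\le D/8$. Then every estimate of $\theta$ from $V$ has at least $D/4$ wrong signs in expectation.*

## 3 Private Distributed Optimization in an Unknown Network

### 3.1 Costs and Networks

Let $\mathcal F$ be the set of differentiable functions on $\mathbb R^n$ that are $1$-strongly convex on $\mathcal X$ and have $\|\nabla f\|\le4$ there. This is Assumption 1 of [7] with fixed constants. Let $\mathcal F_{\rm sm}\subset\mathcal F$ consist of the functions whose gradient is $4$-Lipschitz on $\mathcal X$.

For a set $G$ of agents, let $F_G$ be their average cost and $x_G^*$ its minimizer on $\mathcal X$. For $G\subseteq G'$,
$$\|x_G^*-x_{G'}^*\|\le\sup_{\mathcal X}\|\nabla F_G-\nabla F_{G'}\|\le8\,(1-|G|/|G'|).\tag{1}$$

A *network* is a sequence of doubly stochastic $N\times N$ matrices $A_t=(a_{ij}(t))$ with positive diagonals, whose positive entries are at least some $\eta>0$. Agent $i$ hears agent $j$ in round $t$ if $a_{ij}(t)>0$.

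### 3.2 Algorithms That Do Not Know the Network

An algorithm is one program, run by every agent in synchronous rounds. It may depend on $n$ and $\epsilon$. Agent $i$ is given its cost, private coins and a distinct integer identifier. It is given neither the number of agents nor the network. In round $t$ it broadcasts $y_i(t)$ and updates an estimate $x_i(t)\in\mathcal X$.

**Definition 1 (Models).**

- *Weak links.* Every $A_t$ is strongly connected, which is Assumption 2 of [7]. The broadcast is $y_i(t)=\tilde x_i(t)+w_i(t)$ with $\tilde x_i(t)\in\mathcal X$. The noises $w_i(t)$ are independent, with a density that the algorithm prescribes for round $t$. The agent observes only $z_i(t)=\sum_ja_{ij}(t)y_j(t)$. Both $x_i(t)$ and $\tilde x_i(t+1)$ are arbitrary measurable functions of its cost, identifier, coins and $z_i(1),\dots,z_i(t)$.
- *Intermittent links.* For some $B$ unknown to the agents, the union of the graphs of any $B$ consecutive rounds is strongly connected. An agent observes the messages that it hears, with their weights. Messages and computations are arbitrary.

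The algorithm of [7] belongs to the first model, with Laplace noise and $\tilde x_i(t)=x_i(t-1)$.

### 3.3 Convergence, Accuracy and Privacy

We keep the requirements of [7], and write $\bar x(t)$ for the average of the estimates.

**Definition 2.** An algorithm *converges* if $\mathbb E\|x_i(t)-x_j(t)\|\to0$ for all $i,j$ in every instance. It is *$d$-accurate at size $N$* if $\limsup_t\mathbb E\|\bar x(t)-x^*_{[N]}\|^2\le d$ in every instance with $N$ agents.

**Definition 3.** An algorithm is *$\epsilon$-differentially private* if, in every instance, replacing one cost changes the probability of any set of infinite broadcast sequences by a factor of at most $e^\epsilon$.

Fix either model. Let $d^*(\epsilon)$ be the infimum of the $d$ for which some convergent, $\epsilon$-differentially private algorithm for $\mathcal F$ is $d$-accurate at all sizes. Define $d^*_{\rm sm}(\epsilon)$ likewise for $\mathcal F_{\rm sm}$. Define $d^*(\epsilon;N,\rho)$ for $\mathcal F$ by requiring accuracy only at sizes in $[N,(1+\rho)N]$. In this last case the algorithm may depend on the interval.

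**Example 1.** For no choice of parameters is the algorithm of [7] $d$-accurate at size two with $d<1/36$. Take $n=1$, initial states $0$, and constant weights $a_{12}=a_{21}=\eta$. Consider the costs $f(x)=\frac12(x-1)^2$ and $g(x)=(x+1)^2$. Let $\mu(f)$ and $\mu(g)$ be the limiting mean estimates of an isolated agent with these costs.

The step sizes and noise scales of [7] are summable. So the expected total movement of $\bar x$ after round $T$ tends to zero as $T\to\infty$, uniformly in $\eta$. The first $T$ rounds depend continuously on $\eta$. As $\eta\to0$, the limiting mean of $\bar x$ therefore tends to $(\mu(f_1)+\mu(f_2))/2$.

The pairs $(f,f)$, $(g,g)$ and $(f,g)$ have minimizers $1$, $-1$ and $-1/3$. Accuracy gives
$$|\mu(f)-1|\le\sqrt d,\qquad|\mu(g)+1|\le\sqrt d,\qquad\Big|\frac{\mu(f)+\mu(g)}2+\frac13\Big|\le\sqrt d,$$
so $2\sqrt d\ge1/3$.

However, the bound in Theorem 10 of [7] tends to zero as $\epsilon\to\infty$ for their parameters $c=\epsilon^{-1}\log\epsilon$, $q=1-1/\epsilon$, $p=1-1/(2\epsilon)$. Its proof uses $f_i(x^*)\le f_i(z_i(t))$, which can fail because $x^*$ minimizes only the sum.

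## 4 Lower Bounds

In this section the algorithm is convergent and $\epsilon$-differentially private, and agent $i$ has identifier $i$.

### 4.1 Delaying Agents

**Lemma 2.** *Suppose that the algorithm is $d$-accurate at sizes $N_1<\dots<N_k$. Fix $\xi>0$ and finitely many cost profiles for $N_k$ agents. In either model, there are a network on $N_k$ agents and rounds $T_1<\dots<T_k$ such that, for all these profiles,*
$$\mathbb E\|x_1(T_j)-x^*_{[N_j]}\|^2<d+\xi\qquad(j\in[k]).$$

*Proof.* On any admissible network with $N_k$ agents, convergence and accuracy give the inequality for $j=k$ once $T_k$ is large. This settles $k=1$.

For the induction step, take a network on $N_{k-1}$ agents that satisfies the earlier inequalities. These are finitely many and strict. So it suffices to add the new agents while changing the law of $x_1(1),\dots,x_1(T_{k-1})$ arbitrarily little in total variation. Let $J$ denote the stochastic matrix of the appropriate size whose entries are all equal.

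With intermittent links, keep the new agents isolated through round $T_{k-1}$, and use $J$ afterwards.

With weak links, we use a constant positive definite matrix $A$, starting from $(I+J)/2$. Put $A^0=\mathrm{diag}(A,I)$ and $A^\gamma=(1-\gamma)A^0+\gamma J$. For $0<\gamma<1$, the matrix $A^\gamma$ is admissible and positive definite.

Given the coins and the earlier observations, $z(t)=A^\gamma(\tilde x+w(t))$ for a fixed $\tilde x\in\mathcal X^{N_k}$. The vector $w(t)$ has a density, $A^0$ is invertible, and invertible affine maps act continuously on $L^1$. As $\gamma\to0$, the law of $z(t)$ therefore converges in total variation to its law under $A^0$, uniformly in $\tilde x$. Summing over $t\le T_{k-1}$ completes the proof. ∎

One execution must thus answer $k$ optimization problems with one privacy budget. With weak links, this happens even on a complete graph with constant weights.

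### 4.2 Information in the Broadcasts

Fix a network, a round $T$ and the cost $f_1$. Let $V$ consist of the broadcasts through round $T$ and the coins of agent 1. It determines $x_1(t)$ for $t\le T$. Bounds of the following kind are standard in local privacy [3, 9], and we include a short proof.

**Lemma 3.**

1. *Replacing one cost $f_i$, $i\ge2$, changes the law of $V$ by a factor of at most $e^\epsilon$.*
2. *If the costs are independent and take finitely many values, then they are independent given $V$, and $I(f_i;V)\le\epsilon$.*
3. *Let $\epsilon\le1$, and let $\theta$ take finitely many values. Given $\theta$, let agents $2,\dots,N$ independently have cost $g_\theta$ with probability $p\in(0,1)$, and a fixed cost otherwise. Fix all further costs. Then $I(\theta;V)\le3Np^2\epsilon^2$.*

*Proof.* Each broadcast is a function of earlier broadcasts and of the sender's own cost, coins and noise. By induction over the broadcasts, the agents' private data, if independent at the start, stay independent given the broadcasts. In particular, the conditional law of the coins of agent 1 does not depend on the other costs. So $V$ is a randomized function of the broadcasts, and the first two parts follow.

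For the third part, fix $\theta$. Let $\omega_i$ indicate that agent $i$ has cost $g_\theta$, and let $P_\omega$ be the law of $V$ given $\omega$. Conditional independence and Bayes' rule give $dP_\omega/dP_0=\prod_ir_i^{\omega_i}$, for functions $r_i$ with values in $[e^{-\epsilon},e^\epsilon]$. The law $P$ of $V$ given $\theta$ therefore has density $\prod_i(1+p(r_i-1))$ with respect to $P_0$.

Let $P^i$ be this law when $\omega_i$ is forced to be $0$. Then $dP/dP^i=1+p(r_i-1)$, so $\mathbb E_{P^i}(r_i-1)=0$. Hence
$$\mathrm{KL}(P\|P_0)\le p\sum_i\mathbb E_P(r_i-1)=p^2\sum_i\mathbb E_{P^i}(r_i-1)^2\le3Np^2\epsilon^2.$$
Since $P_0$ does not depend on $\theta$, this bounds $I(\theta;V)$. ∎

### 4.3 Costs That Store a Table

Write $n=n_1+n_2$ with $n_1,n_2\ge1$, and $x=(u,v)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. In the next lemma, one cost stores a table of signs. Late agents select a row by moving $u$, and the minimizer displays that row in $v$. The proof is in the appendix.

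**Lemma 4.** *Let $k\ge1$ be an integer and $h=k^{-1/n_1}$. Let $\sqrt h\le\sigma\le1$, $1\le S\le N/2$ and $0\le\rho\le1$ satisfy*
$$129\,S\sigma^2(k-1)\le\rho Nh.\tag{2}$$
*There are sizes $N=N_1<\dots<N_k\le(1+\rho)N$, fixed costs $f_{N+1},\dots,f_{N_k}\in\mathcal F$, and costs $g_\theta\in\mathcal F$ indexed by $\theta=(\theta_1,\dots,\theta_k)\in(\{\pm1\}^{n_2})^k$, with the following property. If $s\le S$ of the first $N$ agents have cost $g_\theta$ and the rest have cost $\frac12\|x\|^2$, then for every $j$ the $v$-part of $x^*_{[N_j]}$ equals*
$$\frac{s\sigma}{N_j\sqrt{n_2}}\,\theta_j.$$

### 4.4 Accuracy

In each proof below, we apply Lemma 2 to all profiles that can occur, take $T=T_k$ in Lemma 3, and let $\xi\to0$.

**Theorem 5.** *In either model, $d^*(\epsilon)\ge c\,\epsilon^{-2-1/(n-1)}$ for $n\ge2$ and $\epsilon\ge1$.*

*Proof.* Apply Lemma 4 with $n_2=1$, $k=\lceil8\epsilon\rceil$, $\sigma^2=h$, $S=\rho=1$ and $N=129k$. Give $g_\theta$ to agent 2 alone, with $\theta$ uniform. By Lemma 3, $I(\theta;V)\le\epsilon\le k/8$.

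Estimate $\theta_j$ by the sign of the last coordinate of $x_1(T_j)$. By Proposition 1, at least $k/4$ signs are wrong in expectation. Each contributes a squared error of at least $\sigma^2/(2N)^2$. So $kd\ge kh/(16N^2)$, which gives $d\ge c\,k^{-2-1/(n-1)}$. ∎

A smooth cost can store only small entries. We compensate by giving independent tables to many agents.

**Theorem 6.** *In either model, $d^*_{\rm sm}(\epsilon)\ge c\,\epsilon^{-3}$ for $n\ge1$ and $\epsilon\ge1$.*

*Proof.* Put $k=\lceil8\epsilon\rceil$, $\ell=1/(8k)$ and $N_j=k+1+j$. Let $u$ be the first coordinate of $x$. Let $\psi$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $[-\frac12,\frac12]$, and be linear in between. With independent uniform signs $\theta_{ij}$, define
$$f_1=\|x\|^2,\qquad f_i=\|x\|^2-\frac\ell8\int_0^u\sum_{j=1}^k\theta_{ij}\,\psi(r/\ell-j)\,dr\quad(2\le i\le k+1),$$
$$f_{N_j}=\|x\|^2-2\ell(k+2j)\,u\quad(j\in[k]).$$
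These costs have curvature between $3/2$ and $5/2$ and gradients of norm at most $3$, so they lie in $\mathcal F_{\rm sm}$.

The linear terms of the first $j$ late agents add up to $-2N_jj\ell u$. The first coordinate of $x^*_{[N_j]}$ is therefore
$$j\ell+\frac{\ell}{16N_j}\sum_i\theta_{ij}.$$
Indeed, this point is within $\ell/16$ of $j\ell$, where $\psi(u/\ell-j)=1$, and the derivative vanishes there.

By Lemma 3, the rows $\theta_i=(\theta_{ij})_j$ are independent given $V$. Since $N_j\le3k$,
$$kd\ge\Big(\frac\ell{48k}\Big)^2\sum_{i,j}\mathbb E\,\mathrm{Var}(\theta_{ij}\mid V).$$
The variance of a sign is at least twice the probability of its less likely value. Also $I(\theta_i;V)\le k/8$. By Proposition 1, each of the $k$ rows contributes at least $k/2$ to the sum. Hence $d\ge c\,k^{-3}$. ∎

For small $\epsilon$, we hide one table among a random minority of the agents.

**Theorem 7.** *Let $0<\epsilon\le1$, $0\le\rho\le1$ and $2\le n\le N\epsilon^2\le2^n$. Put $\beta=n/(N\epsilon^2)$. In either model,*
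$$d^*(\epsilon;N,\rho)\ge c\,\big(\beta+(\rho\beta)^{2/3}\big).$$

*Proof.* Suppose first that $N<3\cdot10^4$. Give agent 2 the cost $\frac12\|x\mp e_1\|^2$ and all others $\frac12\|x\|^2$. The minimizer is $\pm e_1/N$. By Lemma 3, agent 1 gets its sign wrong with probability at least $1/(1+e)$ in one of the two cases. So $d\ge c$, which suffices because $\beta\le1$.

Otherwise, take $n_1=\lceil n/2\rceil$, $n_2=\lfloor n/2\rfloor$, $\sigma=1$, and
$$k=\max\Big\{1,\Big\lfloor\frac{(\rho^2/\beta)^{1/3}}{25}\Big\rfloor\Big\},\qquad p=\frac15\sqrt{\frac{kn_2}{N\epsilon^2}},\qquad S=2pN.$$
Then $p\le\sqrt{k\beta}/5\le1/5$ and $pN\ge\sqrt N/5\ge34$. Also $k\le2^{n/3}$, so $h\ge1/2$. Condition (2) is trivial for $k=1$. For $k\ge2$ it follows from $516pk\le104\sqrt\beta\,k^{3/2}\le\rho$.

Choose $\theta$ uniformly, and give $g_\theta$ to each of agents $2,\dots,N$ independently with probability $p$. By Lemma 3, $I(\theta;V)\le3kn_2/25\le kn_2/8$. By Chebyshev's inequality, the number $s$ of these agents lies in $[pN/2,2pN]$ with probability at least $7/8$.

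Estimate $\theta_j$ by the signs of the $v$-part of $x_1(T_j)$. By Proposition 1, the expected number of wrong signs, counted only on this event, is at least $kn_2/4-kn_2/8$. Each contributes a squared error of at least $p^2/(16n_2)$. Hence $d\ge p^2/128\ge ck\beta$, which is the claim. ∎

## 5 An Algorithm for Unknown Networks

### 5.1 Algorithm Description

Both models support a public bulletin board.

**Lemma 8.** *In either model, agents can post finite strings so that every posted string is eventually learned by everyone, and no other string is learned. The spread of a string does not depend on which other strings are posted.*

*Proof.* With intermittent links, each agent rebroadcasts everything that it knows.

With weak links, let $w_i(t)$ be uniform on the ball of radius $1/t$. Divide time into windows of lengths $1,2,3,\dots$, and assign infinitely many windows to each finite string. During a window, an agent sets $\tilde x_i=e_1$ if it knows the string, and $\tilde x_i=0$ otherwise. It learns the string when the first coordinate of $z_i(t)$ exceeds $1/t$.

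This happens only if it hears an agent who knows the string. For $t>2/\eta$ the converse also holds. By strong connectivity, one late window of length at least $N$ informs everyone. ∎

The algorithm is specified by thresholds $m_1<m_2<\cdots$ and a subroutine for each threshold. The *level* of a set $G$ of agents is the largest $l$ with $m_l\le|G|$, or $0$ if there is none.

**Algorithm 1.** Each agent does the following.

1. Post your identifier. Form and own the group containing only yourself.
2. Whenever you own a group and know a smaller identifier, hand the group to the agent with the smallest identifier that you know.
3. Merge each group handed to you with the group that you own, if any.
4. Whenever you form a group $G$ whose level is positive and exceeds the levels of its parts, start a *run* of that level's subroutine on $G$. Complete it regardless of later handovers, and post its result.
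5. Let $x_i$ be the known result of highest level, or $0$ if there is none. Break ties by the smallest identifier in the group.

Steps 1–3 never wait for a run. The groups therefore depend only on the network, the identifiers and the noises $w_i(t)$. We condition on these throughout. The groups containing a given agent form a chain, so *each agent belongs to at most one run of each level*.

A run consists of queries and replies. Query points and results are determined by the earlier replies, so they can be posted as finite strings. There are three subroutines.

**Sampled run.** The parameters are a privacy level $\alpha\le1$ and step counts $T_l$ that satisfy
$$\sum_lT_l/m_l\le1,\tag{3}$$
where the sum is over the levels that use this subroutine. Start from $x^1=0$. For $t=1,\dots,T_l$, draw $i_t$ uniformly from $G$, query it at $x^t$, and use its reply $Y_t$ to set
$$x^{t+1}=\mathrm{Proj}\big(x^t-Y_t/(t+1)\big).$$
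Return the last point. Agent $i$ answers its $r$-th such query, counted over all runs, with $Q_{\alpha2^{-r}}(\nabla f_i(x^t))$.

**Cutting run.** The parameter is $\delta\in(0,\frac12]$. Start from the body $\mathcal X$, and repeat the following $\lceil Cn\log(1/\delta)\rceil$ times. At the centroid $x^t$ of the current body, each member reports $\nabla f_i(x^t)$ and $f_i(x^t)-f_i(0)$ to within $\delta^2$, using $O(n\log(1/\delta))$ bits. Let $\hat g$ be the average reported gradient. Keep the part of the body where $\langle\hat g,x-x^t\rangle\le0$. If $\hat g=0$, use any halfspace through $x^t$. At the end, return the centroid with the least average reported value.

**Cached run.** The parameter is $\delta\in(0,\frac12]$, and the groups have size below $M=n\lceil\delta^{-2}\rceil^3$. Put $R=\lceil\log_2(1/\delta)\rceil$. For $0\le j\le R$, fix a maximal set $Z_j\subset\mathcal X$ with pairwise distances greater than $2^{-j}$, where $Z_0=\{0\}$.

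Regard these sets as the layers of a tree. The parent $y^-$ of $y\in Z_j$ is a nearest point of $Z_{j-1}$. The *chain* of $x$ consists of a nearest point of $Z_R$ and its ancestors. Put $\Delta_i(y)=\nabla f_i(y)-\nabla f_i(y^-)$, with $\Delta_i=\nabla f_i(0)$ at the root. Let $\tilde\Delta_i(y)$ be a rounding of $\Delta_i(y)$ to within $\delta/R$, which takes $C_nR$ bits.

For each power of two $m<M$ and each node $y\in Z_j$, agent $i$ initially posts an independent random bit $\chi_{m,i,y}$ with mean
$$q_{m,y}=\min\{1,\;R^34^{-j}/(m\delta^2)\}.$$
A group has *class* $m$ if $m\le|G|<2m$. Its run starts at $0$ and takes $3R$ steps $x\leftarrow\mathrm{Proj}(x-\hat g_G(x)/4)$, where
$$\hat g_G(x)=\sum_{y\in\text{chain of }x}\ \frac1{|G|}\sum_{i\in G}\frac{\chi_{m,i,y}}{q_{m,y}}\,\tilde\Delta_i(y).$$
Agent $i$ is queried at $(m,y)$ only if $\chi_{m,i,y}=1$. It answers each pair once, and that answer is reused by all later steps and runs. After $U=\lceil C_nR^4\delta^{-2/3}\rceil$ answers it refuses new pairs, and the missing values are taken to be zero.

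We call the replies in cutting and cached runs *plain*. They have fixed lengths, and every bit string decodes to some value. At the start, each agent privately decides, with a small probability $\pi$, to replace all its plain bits by fair coins. Otherwise it is *truthful*.

### 5.2 Differential Privacy

**Lemma 9.** *With sampled runs only, Algorithm 1 is $\alpha$-differentially private. If each agent also sends at most $H$ plain bits, its privacy level is at most $\alpha+H\log2+\log(1/\pi)$.*

*Proof.* Condition also on the draws $i_t$ and the bits $\chi$, whose laws do not depend on the costs. The broadcasts are then a function of the finite sequence of replies, and each query is determined by earlier replies. The probability of a reply sequence factors over the agents, and only the factor of agent $i$ involves $f_i$.

When $f_i$ changes, the part of this factor from sampled replies changes by at most $\prod_re^{\alpha2^{-r}}\le e^\alpha$. The part from plain bits always lies in $[\pi2^{-H},1]$. ∎

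### 5.3 Convergence

**Lemma 10.** *Algorithm 1 converges. If $[N]$ has level $l\ge1$, all estimates eventually equal the result $\hat x$ of a level-$l$ run on a fixed group $G$, and*
$$\mathbb E\|\hat x-x^*_{[N]}\|^2\le2\,\mathbb E\|\hat x-x_G^*\|^2+128\,(1-m_l/N)^2.$$

*Proof.* Handovers go to smaller identifiers, so the agent with the smallest identifier eventually owns $[N]$. There are finitely many runs, and each ends. Eventually everyone knows all results and selects the same one, or keeps $0$ if there is none. Bounded convergence gives the first claim.

If $l\ge1$, a minimal group of level $l$ starts a run. So the selected group has level $l$ and size at least $m_l$, and its identity does not depend on any reply. Now apply (1). ∎

### 5.4 Accuracy

The following three lemmas are proved in the appendix.

**Lemma 11.** *Under (3), a sampled run of level $l$ has $\mathbb E\|\hat x-x_G^*\|^2\le Cn/(\alpha^2(T_l+1))$.*

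**Lemma 12.** *If its members are truthful, a cutting run has $\|\hat x-x_G^*\|^2\le24\delta^2$.*

**Lemma 13.** *Suppose that $N<M$, all costs lie in $\mathcal F_{\rm sm}$, and all agents are truthful. With probability at least $1-C_n\delta^2$, every cached run has $\|\hat x-x_G^*\|\le C_n\delta$.*

It remains to choose the thresholds.

**Theorem 14.** *Let $0<\epsilon\le1$ and $\beta=n/(N\epsilon^2)$. In either model:*

1. *$d^*(\epsilon;N,\rho)\le C(\beta+(\rho\beta)^{2/3})$ for $0\le\rho\le1$.*
2. *A single convergent, $\epsilon$-differentially private algorithm has error at most $C\beta^{2/3}\log^2(2/\beta)$ at every size $N\ge n/\epsilon^2$.*

*Proof.* Use sampled runs with $\alpha=\epsilon$.

For the first part, take $K=\lceil(1+\rho^2/\beta)^{1/3}\rceil$ levels, with $m_l=N(1+(l-1)\rho/K)$ and $T_l=\lfloor N/K\rfloor$. Then (3) holds. By Lemmas 10 and 11, the error is at most $C(\beta K+\rho^2/K^2)\le2C\beta K$.

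For the second part, take
$$m_l=nl^3/\alpha^2,\qquad T_l=\Big\lfloor\frac{m_l}{4l\log^2(l+1)}\Big\rfloor.\tag{4}$$
Then (3) holds because $\sum_l1/(l\log^2(l+1))<4$. The level of $[N]$ is $l=\lfloor\beta^{-1/3}\rfloor$, and $1-m_l/N\le3/l$. The error is therefore at most $C\log^2(l+1)/l^2$. ∎

**Theorem 15.** *In either model, for $n\ge1$ and $\epsilon\ge2$,*
$$d^*(\epsilon)\le Cn^4\,\frac{\log^6\epsilon}{\epsilon^2},\qquad d^*_{\rm sm}(\epsilon)\le C_n\,\frac{\log^{15}\epsilon}{\epsilon^3}.$$

*Proof.* Fix $\delta\le1/2$. Put $l_0=\lceil\delta^{-2}\rceil$, $M=nl_0^3$ and $\pi=\delta^2/M$. Use the thresholds $(1+\delta)^j<M$, $j\ge0$, with cutting runs for $\mathcal F$ and cached runs for $\mathcal F_{\rm sm}$. Follow them by the sampled levels (4) with $\alpha=1$ and $l\ge l_0$.

If $N\ge M$, the preceding proof bounds the error by $C/l_0\le C\delta^2$. If $N<M$, the last threshold reached is at least $N/(1+\delta)$, and all agents are truthful with probability at least $1-\delta^2$. By Lemmas 10, 12 and 13, the error is at most $C\delta^2$ for $\mathcal F$ and $C_n\delta^2$ for $\mathcal F_{\rm sm}$.

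An agent belongs to $O(\delta^{-1}\log M)$ cutting runs and sends $O(n^2\log^2(1/\delta))$ bits in each. By Lemma 9, the privacy level is at most $Cn^2\delta^{-1}\log^3(n/\delta)$. This is at most $\epsilon$ for $\delta=C'n^2\epsilon^{-1}\log^3\epsilon$ with $C'$ large.

With cached runs, $H\le C_nRU$, so the privacy level is at most $C_nR^5\delta^{-2/3}$. This is at most $\epsilon$ for $\delta=C_n'(\epsilon^{-1}\log^5\epsilon)^{3/2}$ with $C_n'$ large.

If the chosen $\delta$ exceeds $1/2$, the constant estimate $0$ already meets the stated bound. ∎

### 5.5 Discussion

The polynomial barriers come from not knowing the network. If $N$ is known, use the single threshold $N$, one cutting run with $\delta=e^{-c\sqrt\epsilon/n}$, and $\pi=e^{-\epsilon/2}$. For large $\epsilon$, Lemmas 9 and 12 give $\epsilon$-differential privacy with error at most $CNe^{-c\sqrt\epsilon/n}$.

Theorems 7 and 14 show how precisely the size must be known. In the range of Theorem 7, the usual error $O(\beta)$ is attainable exactly when $\rho=O(\sqrt\beta)$, that is, when the number of agents is known to within $O(\sqrt{nN}/\epsilon)$. Knowing it within a factor of two improves on knowing nothing by at most a factor $O(\log^2(2/\beta))$.

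The lower bounds need a restriction such as those in Definition 1. If the graph is undirected and connected in every round, and agents read individual messages, then they can count themselves [11]. The bounds also do not cover algorithms that are given the whole network, which the general template of [7] permits. The upper bounds concern only the limit, and we make no claim about the number of rounds.

## 6 Conclusion

When agents cannot tell whether others remain to be heard, a single private optimization problem forces them to solve many. In our two models, this makes the inverse-square law proposed in [7] the best power law that holds in all dimensions and for all networks, up to logarithms. Lipschitz gradients improve it to an inverse-cube law, and no further. For $\epsilon\le1$ and $2\le n\le N\epsilon^2\le2^n$, a factor-two uncertainty about the size raises the optimal error from $\beta$ to $\beta^{2/3}$.

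Two questions remain open here. One is the exact exponent of $d^*(\epsilon)$ in a fixed dimension $n\ge2$, which we have placed between $2$ and $2+1/(n-1)$. The other is whether the logarithmic factors are needed.

## References

[1] J. Acharya, C. Canonne, P. Mayekar and H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979.

[2] J. Duchi, M. Jordan and M. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 2018.

[3] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.

[4] C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. STOC 2010.

[5] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[6] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.

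[7] Z. Huang, S. Mitra and N. Vaidya. Differentially private distributed optimization. arXiv:1401.2596. Statements and numbering refer to the arXiv version.

[8] P. Jain, S. Raskhodnikova, S. Sivakumar and A. Smith. The price of differential privacy under continual observation. arXiv:2112.00828.

[9] M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. FOCS 2019.

[10] S. Kasiviswanathan, K. Nissim and H. Jin. Private incremental regression. arXiv:1701.01093.

[11] F. Kuhn, N. Lynch and R. Oshman. Distributed computation in dynamic networks. STOC 2010.

[12] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54, 2009.

[13] E. Nozari, P. Tallapragada and J. Cortés. Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design. arXiv:1512.09039.

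[14] E. Nozari, P. Tallapragada and J. Cortés. Differentially private distributed convex optimization via functional perturbation. arXiv:1512.00369.

[15] J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity* 3, 1987.

[16] H. Yu, Y. Zhao and I. Jahja. The cost of unknown diameter in dynamic networks. SPAA 2016.

## Appendix

**Proof of Proposition 1.** Let $p_l$ be the probability that sign $l$ is wrong, and let $\bar p$ be the average of the $p_l$. Independence of the signs, Fano's inequality and Pinsker's inequality give
$$I(\theta;V)\ge\sum_lI(\theta_l;V)\ge2\sum_l(\tfrac12-p_l)^2\ge2D(\tfrac12-\bar p)^2.$$
Hence $\bar p\ge1/4$. ∎

**Proof of Lemma 4.**

*Addresses.* Take a maximal subset of the unit ball of $\mathbb R^{n_1}$ that contains $0$ and has pairwise distances at least $h$. The open $h$-balls around its points cover the unit ball. So it has at least $h^{-n_1}=k$ points, and the graph joining points at distance less than $2h$ is connected.

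Let $u_1=0,u_2,\dots,u_k$ be the first $k$ points reached by depth-first search. The search traverses each of $k-1$ tree edges at most twice, so
$$\sum_{j\ge2}\|u_j-u_{j-1}\|\le4h(k-1).$$

*The table.* Put $\lambda=16S\sigma^2/(Nh^2)$. If $k\ge2$, then (2) and $kh\ge1$ give $\lambda\le1/4$. Define
$$L_j(u,v)=\langle u_j,u\rangle-\frac\lambda2\|u_j\|^2-\frac\sigma{\sqrt{n_2}}\langle\theta_j,v\rangle,\qquad g_\theta=\frac12\|x\|^2+\big(\max_jL_j\big)*\varphi.$$
Here $\varphi$ is a smooth symmetric probability density supported in the ball of radius $\lambda h^2/24$. Each $L_j$ is affine and $\sqrt2$-Lipschitz, so $g_\theta\in\mathcal F$.

*The late agents.* For $j\ge2$, put $N_j-N_{j-1}=\lceil2\lambda N\|u_j-u_{j-1}\|\rceil$. Since $S\sigma^2\ge h$,
$$N_k-N\le(k-1)(1+8\lambda Nh)\le129(k-1)S\sigma^2/h\le\rho N.$$
Give each agent of batch $j$ the cost $\frac12\|x\|^2-\langle\kappa_j,u\rangle$, where
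$$\kappa_j=\lambda\,\frac{N_ju_j-N_{j-1}u_{j-1}}{N_j-N_{j-1}}=\lambda u_j+\frac{\lambda N_{j-1}(u_j-u_{j-1})}{N_j-N_{j-1}}.$$
As $N_{j-1}\le2N$, we have $\|\kappa_j\|\le\lambda+1$. So these costs lie in $\mathcal F$.

*The minimizer.* The first $N_j$ costs add up to
$$\frac{N_j}2\|x\|^2-\lambda N_j\langle u_j,u\rangle+s\,\big(\max_lL_l\big)*\varphi.$$
If the last term were $sL_j$, the stationary point would be
$$\hat x=\Big(\big(\lambda-s/N_j\big)u_j,\ \frac{s\sigma}{N_j\sqrt{n_2}}\theta_j\Big).$$
Both parts have norm at most $1/2$, so $\hat x\in\mathcal X$.

For $l\ne j$, put $D=\|u_j-u_l\|\ge h$. We have $S/N\le\lambda h/16$ and $2S\sigma^2/N=\lambda h^2/8$. Therefore
$$L_j(\hat x)-L_l(\hat x)\ge\frac{\lambda D^2}2-\frac{SD}N-\frac{2S\sigma^2}N\ge\frac{\lambda h^2}4.$$
Since $L_j-L_l$ is $3$-Lipschitz, $L_j$ is the maximum within distance $\lambda h^2/12$ of $\hat x$. So the convolution equals $L_j$ near $\hat x$, and $\hat x$ is the minimizer. ∎

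**Proof of Lemma 11.** The draws in all sampled runs are independent. Suppose that a given draw selects agent $i$. Its counter $r$ is at most one plus the number of other draws that select $i$. The agent belongs to at most one run of each level, so (3) gives
$$\mathbb E\,4^r\le4\prod_l(1+3/m_l)^{T_l}\le4e^3.$$
Thus $\mathbb E\|Y_t\|^2\le\Gamma:=Cn/\alpha^2$, where we may take $\Gamma\ge1$.

The draw $i_t$ is independent of $x^t$, and the reply is unbiased for every value of the counter. So $\mathbb E[Y_t\mid x^t]=\nabla F_G(x^t)$. For $E_t=\mathbb E\|x^t-x_G^*\|^2$ we obtain
$$E_{t+1}\le\Big(1-\frac2{t+1}\Big)E_t+\frac\Gamma{(t+1)^2}.$$
Induction gives $E_t\le\Gamma/t$. ∎

**Proof of Lemma 12.** By [6], the final body has volume less than $\delta^{2n}\,\mathrm{vol}(\mathcal X)$. Some point $y\in x_G^*+\delta^2(\mathcal X-x_G^*)$ is therefore removed, say at step $t$. At that step $\langle\hat g,y-x^t\rangle\ge0$, so
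$$F_G(x^t)\le F_G(y)+2\delta^2\le F_G(x_G^*)+10\delta^2.$$
Selecting by reported values loses at most $2\delta^2$ more. Strong convexity gives $\frac12\|\hat x-x_G^*\|^2\le12\delta^2$. ∎

**Proof of Lemma 13.** Implied constants in this proof may depend on $n$. Note that $2^{-R}\le\delta\le2^{1-R}$.

*Gradient estimates.* For $y\in Z_j$, smoothness gives $\|\tilde\Delta_i(y)\|\le10\cdot2^{-j}$. For a group $G$ of class $m$, consider the sampling error
$$\frac1{|G|}\sum_{i\in G}\Big(\frac{\chi_{m,i,y}}{q_{m,y}}-1\Big)\tilde\Delta_i(y).$$
It vanishes if $q_{m,y}=1$. Otherwise it is a sum of independent centered vectors of norm at most $20\delta/R^3$, with total variance at most $100\delta^2/R^3$. By Bernstein's inequality in each coordinate, its norm is $O(\delta/R)$ except with probability $\delta^{n+8}$.

There are $O(\delta^{-n})$ nodes and fewer than $2M=O(\delta^{-6})$ groups. Along the chain of $x$, the $\Delta_i(y)$ add up to within $4\delta$ of $\nabla f_i(x)$. So, with probability $1-O(\delta^2)$, the estimates without refusals satisfy
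$$\|\hat g_G(x)-\nabla F_G(x)\|=O(\delta)\quad\text{for all groups }G\text{ and all }x\in\mathcal X.\tag{5}$$

*Iterates.* Let $\hat x_G^t$ be the iterates with exact gradients. The map $x\mapsto\mathrm{Proj}(x-\nabla F_G(x)/4)$ is a $\frac34$-contraction on $\mathcal X$. This has three consequences.

- The last exact iterate satisfies $\|\hat x_G^{3R}-x_G^*\|\le\delta$.
- Under (5), and until someone refuses, the actual iterates are within $O(\delta)$ of the exact ones.
- By (1), $\|\hat x_G^t-\hat x_{G'}^t\|\le8(1-|G|/|G'|)$ for $G\subseteq G'$.

*Number of replies.* Fix an agent $i$ and a class $m$. At most $m$ groups of this class contain $i$, and they form a chain. For each $t$, their points $\hat x_G^t$ therefore lie on a path of length at most $8$.

The layer-$j$ node in the chain of $x$ is within $2^{1-j}$ of $x$. So, under (5) and before any refusal, all layer-$j$ queries to $i$ in class $m$ lie within $O(2^{-j})$ of these exact iterates. Call the nodes of $Z_j$ within that distance *relevant*. They do not depend on the bits $\chi$. Since $Z_j$ is $2^{-j}$-separated, there are $O(R\min\{m,2^j\})$ of them.

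The expected number of relevant nodes with $\chi_{m,i,y}=1$ is thus
$$O\Big(R\min\Big\{m,\ 2^j,\ \frac{R^32^{-j}}{m\delta^2}\Big\}\Big)=O(R^2\delta^{-2/3}),$$
because a minimum is at most the geometric mean. Summing over $O(R)$ layers and $O(R)$ classes gives $O(R^4\delta^{-2/3})$.

Take the constant in $U$ large. Chernoff's bound then shows that this total reaches $U$ with probability at most $2^{-U}\le\delta^2/M$. With probability $1-O(\delta^2)$, therefore, (5) holds and no agent's total reaches $U$. On this event there can be no first refusal, so every run ends within $O(\delta)$ of $x_G^*$. ∎
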